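# The Exact Leakage of Anonymized Location Traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A location-based service that replaces identities with pseudonyms still releases whole traces, and an adversary who knows how each user moves can try to match the traces to their owners. Montazeri, Houmansadr and Pishro-Nik showed that, among $n$ users, the information leaked about one location of one user tends to zero if pseudonyms last for $m=cn^{2/d-\alpha}$ observations. Here $d$ is the number of parameters in a movement profile. We determine the leakage itself, to within a factor $1+o(1)$, for an arbitrary set of locations on the trace.

We first treat i.i.d. movements. The leakage depends only on the law of the protected locations and on an effective crowd size $N$, an explicit multiple of $n/m^{d/2}$. For one of $r$ locations it is asymptotic to $(r-1)/(2(4\pi)^{d/2}N)$ as $N\to\infty$.

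We then give the same formula for Markov chains. In both models, a set of locations is perfectly private if its entropy is below $(1-\epsilon)\log N$, and its leakage diverges if its entropy exceeds $(1+\epsilon)\log N$. Under the original hypothesis on $m$, anonymization therefore protects order $\log n$ locations jointly, with a sharp constant.

## I. Introduction

Navigation, ride-sharing and similar services collect long sequences of user locations. A common protection is anonymization, in which identities are replaced by pseudonyms that are redrawn from time to time. A long-lived pseudonym is useful to the service, but it also lets an adversary recognize a user by her habits.

Montazeri, Houmansadr and Pishro-Nik [1] studied this tradeoff against an adversary who knows the movement statistics of all $n$ users. They say that user 1 has perfect location privacy at time $k$ if the mutual information between her location $X_1(k)$ and the anonymized data tends to zero. Their main theorems give this conclusion when each trace has length $m=cn^{2/d-\alpha}$ with $\alpha>0$. For i.i.d. movements on $r$ locations, $d=r-1$. For Markov chains with edge set $E$, $d=|E|-r$.

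This leaves two questions. The first is how much information leaks. The second is whether anything longer than a single location is protected. A route consists of several locations, and they can leak jointly even if each is private on its own.

We answer both questions with one formula (Theorems 1 and 2). It holds whether the leakage vanishes, converges to a constant or diverges, and it has the following consequences.

1. It gives the exact rate and leading constant in the theorems of [1] (Corollary 1).
2. It gives a necessary and sufficient condition for any set of locations to be private, and a sharp entropy budget of $\log N$ (Corollary 3). For i.i.d. movements we also find the second-order term (Corollary 2).
3. It gives the exact joint leakage of a growing group of users (Corollary 4).

The proof also shows that, when $N\to\infty$, knowing the profiles of all the other users increases the leakage by only a factor $1+o(1)$.

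The formula has two restrictions. It assumes $m\ge(\log n)^{11}$, which includes every polynomial growth rate; the entropy budget needs no such assumption. Also, when $m$ is of order exactly $n^{2/d}$ and boundedly many locations are protected, we obtain the leakage to the fully informed adversary only up to a constant factor.

## II. Related Work

The model is that of [1]. Takbiri et al. [2] added obfuscation and proved a converse: with sufficiently little noise and $m=cn^{2/d+\alpha}$, the adversary recovers a user's location. Later papers treat dependent users [3] and profiles learned from training traces [4]. These works identify critical exponents for the privacy of a single sample. To our knowledge, they give neither the asymptotic value of a vanishing leakage nor a threshold for a growing set of samples.

The closest quantitative work is by Su, Cheng and Wang [5], on the shuffle model. For $n$ shuffled i.i.d. messages on a fixed alphabet of size $s$, they show that the leakage about one message is $(s-1)/(2n)+O(n^{-3/2})$. They also find the leading term when all users except the target share one distribution, and they give bounds for heterogeneous users. In our problem every user has a different known law, and the alphabet of traces grows exponentially in $m$.

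Han and Niles-Weed [6] compare general permutation mixtures with their i.i.d. counterparts. Their bounds grow with the $\chi^2$ capacity of the family of laws, which diverges here. Fan, Wee and Yang [7] study the posterior of a planted matching in one dimension, at the scaling that corresponds to $N$ of constant order.

We use three ideas from the literature.

- Writing other users' laws as mixtures that contain decoys for the target is the blanket method of Balle et al. [8] and the clone method of Feldman, McMillan and Talwar [9]. It was applied to mutual information in [5].
- Approximating a law by a weighted sample is soft covering. The bound in Lemma 2(a) is of the standard kind [10], and exact orders for memoryless channels are given in [11].
- Lemma 4 is a version of local asymptotic normality and of the Laplace approximation for Bayes mixtures [12].

The step that gives the exact constant is a decomposition with two kinds of hiding users, which loses only a factor $1+o(1)$ (Lemmas 6 and 7).

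## III. Framework

### A. Users and Adversary

There are $n$ users and $r\ge2$ locations. User $u$ has a profile $p_u$ in a bounded open convex set $\Theta\subset\mathbb R^d$. The profile determines a transition matrix $A_{p_u}$, as specified in Sections V and VI. Given the profiles, the users move independently from the known state $X_u(0)=1$. The trace of user $u$ is $\mathbf X_u=(X_u(1),\dots,X_u(m))$, and $P_p$ denotes the law of a trace with profile $p$.

The profiles $p_2,\dots,p_n$ are i.i.d. with a density $f$ that is bounded, continuous and positive on $\Theta$. The target's profile $p_1=\theta$ is deterministic and lies in a fixed compact set $\Theta_0\subset\Theta$. The adversary knows $\mathbf P=(p_1,\dots,p_n)$ and observes
$$\mathbf Y=(\mathbf X_{\Pi^{-1}(1)},\dots,\mathbf X_{\Pi^{-1}(n)}),$$
where $\Pi$ is an independent uniform permutation.

### B. Defining the Leakage

For a set of times $S\subseteq\{1,\dots,m\}$, put
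$$V=(X_1(k))_{k\in S},\qquad q(x)=\Pr(V=x).$$
We assume that $V$ is not constant. Sums over $x$ range over the support of $q$.

**Definition 1.** The *leakage* about $S$ is $\mathcal I=I(V;\mathbf Y\mid\mathbf P)$. User 1 has *perfect privacy on $S$* if $\mathcal I\to0$ as $n\to\infty$.

For $S=\{k\}$ this is the definition in [1], with the adversary's knowledge of $\mathbf P$ written explicitly. The smaller quantity $I(V;\mathbf Y)$ is the leakage to an adversary who knows only $\theta$ and $f$.

We allow $m$, $\theta$ and $S$ to depend on $n$, so the asymptotic statements are uniform in these quantities. Logarithms are natural. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ is bounded above and away from zero. Unless stated otherwise, the positive constants $c,C$ depend only on the model, $f$ and $\Theta_0$.

### C. The Leakage Formula

Let $\omega$ be the stationary law of $A_\theta$. The Fisher information per step and the *effective crowd size* are
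$$J(\theta)=\sum_{i,j:\,A_\theta(i,j)>0}\omega(i)\,\frac{\nabla A_\theta(i,j)\,\nabla A_\theta(i,j)^{\mathsf T}}{A_\theta(i,j)},\qquad N=\frac{n f(\theta)}{m^{d/2}\sqrt{\det J(\theta)}}.$$

Let $g$ be the standard Gaussian density on $\mathbb R^d$. Let $W_t$ be the sum of $g(z)$ over the points $z$ of a Poisson process of intensity $t$ on $\mathbb R^d$, so that $\mathbb EW_t=t$. Define
$$\psi(u)=u\log u-u+1,\qquad \phi(t)=\mathbb E\,\psi(W_t/t),\qquad \kappa=\tfrac12(4\pi)^{-d/2}.$$
The function $\phi$ depends only on $d$. Lemma 1 shows that $\phi(t)\sim\kappa/t$ as $t\to\infty$ and that $\phi(t)=\log(1/t)+O(1)$ as $t\to0$. Our formula for the leakage is
$$\boxed{\;\mathcal L=\sum_x q(x)\,\phi\big(Nq(x)\big)-\phi(N).\;}\tag{1}$$

## IV. Example

Take two locations, i.i.d. movements, $f\equiv1$, $\theta=1/2$ and $m=n^{3/2}$. The first theorem of [1] says that the leakage about each single location tends to zero.

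Here $N=n^{1/4}/2$. For any $\ell$ locations, (1) reads $\mathcal L=\phi(2^{-\ell}N)-\phi(N)$, and Theorem 1 below gives the following.

| Number of locations | Leakage |
|---|---|
| $2^\ell/n^{1/4}\to0$ | $\mathcal I\sim(2^\ell-1)/(2\sqrt\pi\,n^{1/4})$ |
| $2^\ell/n^{1/4}\to b\in(0,\infty)$ | $\mathcal I\to\phi(1/(2b))>0$ |
| $2^\ell/n^{1/4}\to\infty$ | $\mathcal I\sim\log(2^\ell/n^{1/4})$ |

So a route of $\ell$ steps is private exactly when $\frac14\log_2n-\ell\to\infty$.

## V. i.i.d. Model

### A. Exact Leakage for $r$ Locations

In this model a profile is a positive probability vector on the $r$ locations, parametrized by its first $d=r-1$ entries. Every row of $A_p$ equals $p$. Since $\det J(\theta)=1/\prod_j\theta(j)$,
$$N=\frac{n f(\theta)\sqrt{\theta(1)\cdots\theta(r)}}{m^{(r-1)/2}}.$$

**Theorem 1.** In the i.i.d. model, let $m\ge(\log n)^{11}$ and let $S$ be arbitrary. Then, as $n\to\infty$:

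1. $I(V;\mathbf Y)\sim\mathcal L$;
2. $\mathcal I\sim\mathcal L$ whenever $|\log N|+|S|\to\infty$, and in particular whenever $m=o(n^{2/d})$;
3. in every case, $(1-o(1))\mathcal L\le\mathcal I=O(\mathcal L)$.

The theorems are proved in Appendix A and the corollaries in Appendix B.

**Corollary 1.** If $(\log n)^{11}\le m=o(n^{2/(r-1)})$, then at every time $k$,
$$I(X_1(k);\mathbf Y\mid\mathbf P)\sim\frac{r-1}{2nf(\theta)\sqrt{\theta(1)\cdots\theta(r)}}\left(\frac m{4\pi}\right)^{(r-1)/2}.$$

**Corollary 2.** Fix a nonuniform $\theta$, and let $\eta$ and $\sigma^2$ be the mean and variance of $-\log\theta(X_1(1))$. Suppose that $(\log n)^{11}\le m=o(n^{2/(r-1)})$ and that, for a real constant $\beta$,
$$|S|=\frac{\log N}{\eta}-(\beta+o(1))\sqrt{\frac{\sigma^2\log N\,\log\log N}{\eta^3}}.$$
Then $\mathcal I\to0$ if $\beta>1$, and $\mathcal I\to\infty$ if $\beta<1$.

### B. The Intuition Behind the Proof

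This subsection is informal and is not used in the proof.

A trace determines its profile up to an error of order $m^{-1/2}$. Rescale a neighborhood of $\theta$ so that this error is standard Gaussian. The other traces then form an approximately Poisson cloud of intensity $N$, and a trace at position $z$ belongs to user 1 with probability about $g(z)/N$. The traces that show the pattern $x$ on $S$ form a thinner cloud, of intensity $Nq(x)$. Their total weight, divided by $q(x)$, behaves like $W_t/t$ with $t=Nq(x)$. This gives the sum in (1). The term $-\phi(N)$ accounts for normalizing the weights.

The difficulty is that the adversary knows all the profiles, so the true weights are ratios of permanents. We avoid computing them by giving the adversary more information. We sort the traces into small cells and disclose how many members of a group of statistical twins of user 1 fall in each cell. The posterior is then explicit. Each cell also contains many decoy traces, so the weights remain close to $g(z)/N$.

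## VI. Markov Chain Model

Let $E$ be the edge set of an irreducible aperiodic directed graph on the $r$ locations, and let $d=|E|-r\ge1$. A profile lists all but one of the outgoing probabilities at each location. The set $\Theta$ consists of the profiles that give every edge positive probability. If location $i$ has out-degree $o_i$, then $J$ is block diagonal and
$$\det J(\theta)=\frac{\prod_i\omega(i)^{o_i-1}}{\prod_{(i,j)\in E}A_\theta(i,j)}.$$

**Theorem 2.** In the Markov chain model, if $m\ge(\log n)^{11}$, then all three conclusions of Theorem 1 hold for every $S$. In particular, if also $m=o(n^{2/d})$ and $X_1(k)$ has $s\ge2$ possible values, then
$$I(X_1(k);\mathbf Y\mid\mathbf P)\sim\frac{(s-1)\sqrt{\det J(\theta)}}{2nf(\theta)}\left(\frac m{4\pi}\right)^{d/2}.\tag{2}$$

The Markov case is argued in [1] by treating transition counts as multinomial. Our proof works with the chain directly. The next two corollaries hold in both models.

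**Corollary 3 (privacy criterion and entropy budget).**

(a) If $m\ge(\log n)^{11}$, then user 1 has perfect privacy on $S$ if and only if
$$\sum_xq(x)\log\Big(1+\frac1{Nq(x)}\Big)\to0.$$

(b) Let $m=o(n^{2/d})$, with no lower bound on $m$, and fix $\epsilon>0$. If $H(V)\le(1-\epsilon)\log N$, then $\mathcal I\to0$. If $H(V)\ge(1+\epsilon)\log N$, then $\mathcal I\to\infty$.

For $\ell$ consecutive times, $H(V)=\ell\eta+O(1)$, where $\eta$ is the entropy rate of the chain. So under the hypothesis $m=cn^{2/d-\alpha}$ of [1], with $0<\alpha<2/d$, the longest perfectly private route has length
$$(1+o(1))\,\frac{\alpha d}{2\eta}\log n.$$

**Corollary 4 (groups).** Let all $n$ profiles be i.i.d. with density $f$, and let $\Theta_0$ have positive volume. Fix a time $k$ at which $s\ge2$ locations are possible. Put $U_u=X_u(k)$ if $p_u\in\Theta_0$, and $U_u=0$ otherwise. If $(\log n)^{11}\le m=o(n^{2/d})$ and $1\le n_0=o(n)$, then
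$$I(U_1,\dots,U_{n_0};\mathbf Y\mid\mathbf P)\sim\frac{n_0}{n}\cdot\frac{s-1}2\left(\frac m{4\pi}\right)^{d/2}\int_{\Theta_0}\sqrt{\det J(p)}\,dp.$$

The right side does not depend on $f$. The group is jointly private exactly when $n_0m^{d/2}=o(n)$.

## VII. Conclusion

Formula (1) gives the asymptotic leakage of anonymization for any set of locations, under both i.i.d. and Markov movements. The condition $m=cn^{2/d-\alpha}$ of [1] is one case of a general tradeoff. To first order, the entropy of the protected locations plus $\frac d2\log m$ must stay below $\log n$. We have not determined the exact constant for the fully informed adversary when $N$ and $|S|$ are both of constant order, nor the exact leakage for traces shorter than $(\log n)^{11}$.

## Appendix A. Proof of Theorems 1 and 2

We treat the two models together, taking $E$ to be the set of all pairs in the i.i.d. model. In both models $A_p$ is affine in $p$ and has support $E$. Only traces that follow edges of $E$ are considered. Write
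$$\ell=|S|,\qquad R=\log n,\qquad \Phi=\sum_xq(x)\phi(Nq(x)),$$
so that $\mathcal L=\Phi-\phi(N)$. Let $G$ be a random vector with density $g$. Note that $g\le1$, that $\mathbb Eg(G)=2\kappa$, and that $N\le n$ for large $n$.

### A. Proof Procedure

1. We relate $\phi$ to sums of independent random variables (Lemmas 1 and 2).
2. We approximate the likelihood of a trace using a statistic that is almost independent of $V$ (Lemmas 3 and 4).
3. We compute $I(V;\mathbf Y)$, which is a lower bound on $\mathcal I$ (Lemma 5).
4. We prove a matching upper bound when $N\to\infty$ (Lemmas 6 and 7).
5. We settle the remaining ranges of $N$ and $\ell$.

### B. Details of the Proof

Taylor's theorem for $u\ge0$, and the power series of $\psi(1+u)$ for $-1\le u\le0$, give
$$0\le\psi(1+u)\le u^2,\qquad|\psi(1+u)-u^2/2|\le|u|^3\qquad(u\ge-1).\tag{3}$$

**Lemma 1.** The function $\phi$ is positive, continuous and strictly decreasing, and $\phi(t)\sim\kappa/t$ as $t\to\infty$. The function $\chi(t)=\phi(t)+\log t$ is increasing, is at most $\log(1+t)$, and has a finite limit $\chi(0)$ as $t\downarrow0$. Consequently $\phi(t)\asymp\log(1+1/t)$ on $(0,\infty)$, and
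$$H(V)-\chi(N)+\chi(0)\le\mathcal L\le H(V).\tag{4}$$

*Proof.* Realize $(W_t)$ as an increasing Lévy process. Its $k$th cumulant is $t\int g^k$. Thus $W_t/t$ has variance $2\kappa/t$, and its fourth central moment is $O(t^{-2})$ as $t\to\infty$. Positivity, continuity and $\phi(t)\sim\kappa/t$ follow, using (3).

For $t'<t$, exchangeability of the increments gives $\mathbb E[W_{t'}/t'\mid W_t]=W_t/t$. The two ratios have different variances and $\psi$ is strictly convex, so $\phi(t')>\phi(t)$.

The Mecke formula for Poisson processes gives $\mathbb E[W_tF(W_t)]=t\,\mathbb EF(g(G)+W_t)$, with $G$ independent of $W_t$. Hence
$$\chi(t)=\mathbb E\log\big(g(G)+W_t\big).$$
This is increasing in $t$, is at most $\log(1+t)$ by Jensen's inequality, and decreases to the finite value $\mathbb E\log g(G)$ as $t\downarrow0$. Finally, $\mathcal L=H(V)+\sum_xq(x)\chi(Nq(x))-\chi(N)$, which gives (4). ∎

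**Lemma 2.** Let $\xi=\sum_j\xi_j$ be a finite sum of independent nonnegative random variables with $\mathbb E\xi=1$.

(a) If every $\xi_j\le a$, then $\mathbb E\psi(\xi)\le\log(1+a)$.

(b) Let the variables and a number $t>0$ depend on $n$. Suppose that $t\xi_j\le C$, that $\sum_j(\mathbb E\xi_j)^2\to0$, and that
$$\sum_j\mathbb E[\xi_jF(t\xi_j)]\to\mathbb EF(g(G))\tag{5}$$
for every bounded Lipschitz $F$. Then
$$\mathbb E\psi(\xi)+\tfrac12\sum_j(\mathbb E\xi_j)^2\sim\phi(t).$$

*Proof.* (a) By independence and Jensen's inequality,
$$\mathbb E\psi(\xi)=\sum_j\mathbb E[\xi_j\log\xi]\le\sum_j\mathbb E\xi_j\cdot\mathbb E\log\Big(a+\sum_{i\ne j}\xi_i\Big)\le\log(1+a).$$

(b) We may assume that $C\ge1$. Passing to subsequences, we may also assume that $t\to t_0\in[0,\infty]$. Note that $\operatorname{Var}\xi\le C/t$.

*Case $t_0=\infty$.* Taking $F(u)=\min(u,C)$ in (5) gives $t\sum_j\mathbb E\xi_j^2\to2\kappa$. Also,
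$$\mathbb E(\xi-1)^4\le3(\operatorname{Var}\xi)^2+(C/t)^2\operatorname{Var}\xi=O(t^{-2}).$$
By (3), $\mathbb E\psi(\xi)=\frac12\operatorname{Var}\xi+O(t^{-3/2})$, and the claim follows.

*Case $0<t_0<\infty$.* Fix $a>0$ and put $u_j=\mathbb E[1-e^{-at\xi_j}]$. Since $u_j\le at\,\mathbb E\xi_j$, we have $\sum_ju_j^2\to0$. Taking $F(u)=(1-e^{-au})/u$ in (5) gives $\sum_ju_j\to t_0\int(1-e^{-ag})$. Therefore
$$\mathbb Ee^{-at\xi}=\prod_j(1-u_j)\to\mathbb Ee^{-aW_{t_0}},$$
so $\xi$ converges in law to $W_{t_0}/t_0$. The second moments of $\xi$ are bounded and $\psi(u)=o(u^2)$ at infinity. Hence $\mathbb E\psi(\xi)\to\phi(t_0)>0$.

*Case $t_0=0$.* Part (a) gives $\mathbb E\psi(\xi)\le\log(1/t)+O(1)$. In the other direction,
$$\xi\log\xi\ge\sum_j\xi_j\log^+\xi_j-1.$$
Since $g(G)>0$, (5) implies that $\sum_j\mathbb E[\xi_j\mathbf 1\{t\xi_j\ge1/\log(1/t)\}]\to1$. Thus $\mathbb E\psi(\xi)\ge(1-o(1))\log(1/t)$, and Lemma 1 completes the proof. ∎

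Part (b) applies to every sequence that satisfies its hypotheses. Its error term is therefore uniform over any family that satisfies them uniformly, and we use it in this form.

**Lemma 3.** The following hold uniformly in $\theta\in\Theta_0$.

(a) There is $\gamma<1$ such that $|A_\theta^a(i,j)/\omega(j)-1|\le C\gamma^a$ for all $a\ge1$. Every positive entry of $A_\theta^a$ is at least $c$.

(b) Let $0=k_0<k_1<\dots<k_l$, and let $F=\sum_{i=1}^lF_i(X_1(k_{i-1}),X_1(k_i))$, where $|F_i|\le C$. Then $\Pr(|F-\mathbb EF|>u)\le2e^{-cu^2/l}$.

(c) We have $c^\ell\le q(x)\le1-c$ and $c\ell\le H(V)\le\ell\log r$. If $N$ is bounded away from zero, then $\mathcal L\asymp\Phi$.

*Proof.* For some fixed $a_0$, all entries of $A_\theta^{a_0}$ are at least $c$. The same then holds for every higher power, and Doeblin's argument gives (a).

By (a), the effect of $X_1(k_i)$ on the conditional means of the later terms of $F$ is geometrically summable. The Doob martingale of $F$ thus has bounded increments, and Azuma's inequality gives (b).

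For (c), $q(x)$ is a product of $\ell$ positive entries of powers of $A_\theta$, so $q(x)\ge c^\ell$. Some coordinate of $V$ is nonconstant, so (a) gives $q(x)\le1-c$ and $H(V)\ge c$. Keeping every $a_0$th element of $S$ and applying the chain rule gives $H(V)\ge c\lfloor\ell/a_0\rfloor$. Together these give $H(V)\ge c\ell$, with a smaller $c$.

Finally, $\Phi\ge\phi((1-c)N)$. By Lemma 1, the ratio $\phi(N)/\phi((1-c)N)$ is bounded away from $1$ when $N$ is bounded away from $0$. So $\mathcal L\asymp\Phi$. ∎

**From here through Lemma 7, assume that $\ell\le R^2$.**

Let $T$ be the set of times in $\{1,\dots,m\}$ at distance more than $R^2$ from $S$. For a trace $y$ and an edge $e$, let $M_e(y)$ count the transitions along $e$ whose two times both lie in $T$. Only $O(R^4)$ of the $m$ transitions go uncounted. For $e=(i,j)$ and $h\in\mathbb R^d$, define
$$\nu_e=\omega(i)A_\theta(e),\qquad v_e=\frac{J^{-1/2}\nabla A_\theta(e)}{A_\theta(e)},\qquad p(h)=\theta+\frac{J^{-1/2}h}{\sqrt m},$$
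where $J=J(\theta)$. Then
$$\frac{A_{p(h)}(e)}{A_\theta(e)}=1+\frac{h\cdot v_e}{\sqrt m},\qquad\sum_jA_\theta(i,j)v_{(i,j)}=0,\qquad\sum_e\nu_ev_ev_e^{\mathsf T}=\mathrm{Id}.$$
In the coordinate $h$, the profile of another user has density
$$\frac Nn\cdot\frac{f(p(h))}{f(\theta)},\tag{6}$$
which is $(1+o(1))N/n$ uniformly for $|h|=O(R)$.

Call $y$ *typical* if $|M_e(y)-m\nu_e|\le R\sqrt m$ for every $e$. Put
$$Z(y)=m^{-1/2}\sum_eM_e(y)v_e.$$
Both typicality and $Z$ depend only on $y(T)$. Since $\sum_e\nu_ev_e=0$, typical traces satisfy $|Z|\le C_0R$ for a constant $C_0\ge1$. Set
$$\rho=4C_0R,\qquad\bar P=\int P_pf(p)\,dp,\qquad L(y)=\frac{P_\theta(y)}{\bar P(y)}.$$

**Lemma 4.** For large $n$ the following hold.

(a) Under $P_\theta$, a trace is typical with probability at least $1-n^{-3}$, and $Z$ converges in law to $G$.

(b) For all possible values $x$ and $u$,
$$P_\theta\big(y(S)=x,\ y(T)=u\big)\ge(1-n^{-3})\,q(x)\,P_\theta\big(y(T)=u\big).$$

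(c) Uniformly over typical $y$ and $|h|\le\rho$,
$$\frac{P_{p(h)}(y)}{P_\theta(y)}=e^{h\cdot Z-|h|^2/2+o(1)}=(1+o(1))\frac{g(Z-h)}{g(Z)}.$$

(d) For all $y$, $(N/n)L(y)\le C$. Uniformly over typical $y$, $(N/n)L(y)=(1+o(1))\,g(Z(y))$.

*Proof.* (a) The full count of transitions along $e$ has mean $m\nu_e+O(1)$. It differs from $M_e$ by $O(R^4)=o(\sqrt m)$. By Lemma 3(b), a trace is atypical with probability at most $Ce^{-cR^2}$.

The sum of $v_e/\sqrt m$ over all $m$ transitions is the final value of a martingale with increments $O(m^{-1/2})$. By Lemma 3(a) and (b), its predictable covariance tends in probability to $\mathrm{Id}$. The martingale central limit theorem [13, Ch. 3] shows that the sum converges in law to $G$. It differs from $Z$ by $o(1)$.

(b) Write the three probabilities as products of multi-step transition probabilities, along $\{0\}\cup S\cup T$, along $\{0\}\cup S$ and along $\{0\}\cup T$. Each time $k\in S\cup T$ contributes one factor to each side. The two factors agree unless $k$ and its predecessor in $\{0\}\cup S\cup T$ lie one in $S$ and the other in $T$.

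This happens for at most $2\ell$ times $k$. For such a time, both factors span more than $R^2$ steps, so both equal $\omega(y(k))(1+O(\gamma^{R^2}))$. The joint probability is therefore $1+O(R^2\gamma^{R^2})$ times the product of the marginals.

(c) Let $\Lambda_y(h)=\log(P_{p(h)}(y)/P_\theta(y))$. This is the sum of $\log(1+h\cdot v_e/\sqrt m)$ over the transitions of $y$. The uncounted transitions contribute $O(R^5/\sqrt m)$. By Taylor expansion and typicality, the counted ones contribute
$$h\cdot Z-\frac1{2m}\sum_eM_e(h\cdot v_e)^2+O\Big(\frac{R^3}{\sqrt m}\Big)=h\cdot Z-\frac{|h|^2}2+O\Big(\frac{R^3}{\sqrt m}\Big).$$
All the errors vanish because $m\ge R^{11}$.

(d) By (6),
$$\frac{n}{NL(y)}=\int_{p(h)\in\Theta}e^{\Lambda_y(h)}\frac{f(p(h))}{f(\theta)}\,dh.$$
For every $y$ and $|h|\le1$, the sum $\Lambda_y(h)+\Lambda_y(-h)$ consists of $m$ terms $\log(1-(h\cdot v_e)^2/m)$, and so is at least $-C$. Hence $e^{\Lambda_y(h)}+e^{\Lambda_y(-h)}\ge c$, and the integral is at least $c$.

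Now let $y$ be typical. By (c), the ball $|h|\le\rho$ contributes $(1+o(1))/g(Z)$, and $\Lambda_y\le-\rho^2/5$ on its boundary. The function $\Lambda_y$ is concave and $\Lambda_y(0)=0$, so $\Lambda_y(h)\le-\rho|h|/5$ outside the ball. Since $f$ is bounded, the outside contributes $o(1)$. This is negligible because $1/g(Z)\ge1$. ∎

**Lemma 5.** If $N$ is bounded away from zero, then $I(V;\mathbf Y)\sim\mathcal L$.

*Proof.* When the other profiles are not observed, the other traces are i.i.d. with law $\bar P$. Relative to $\bar P^{\otimes n}$, the density of $\mathbf Y$ and its conditional density given $V=x$ are, respectively,
$$\xi=\frac1n\sum_jL(\mathbf Y_j),\qquad\xi^x=\frac1{nq(x)}\sum_jL(\mathbf Y_j)\,\mathbf 1\{\mathbf Y_j(S)=x\}.$$
With expectations taken under $\bar P^{\otimes n}$, it follows that
$$I(V;\mathbf Y)=\sum_xq(x)\,\mathbb E\psi(\xi^x)-\mathbb E\psi(\xi).$$

Apply Lemma 2(b) to $\xi^x$ with $t=Nq(x)$. The bound on the summands is Lemma 4(d), and their squared means sum to $1/n$. The left side of (5) equals
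$$\mathbb E\big[F\big((N/n)L(\mathbf X_1)\big)\,\big|\,V=x\big].$$
By Lemma 4(b), conditioning on $V=x$ changes the law of $X_1(T)$ by at most $n^{-3}$ in total variation. Parts (a) and (d) of Lemma 4 then give (5), uniformly in $x$.

The same argument applies to $\xi$ with $t=N$. The two corrections $1/(2n)$ cancel, leaving
$$I(V;\mathbf Y)=(1+o(1))\Phi-(1+o(1))\phi(N)=\mathcal L+o(\Phi).$$
Lemma 3(c) completes the proof. ∎

We turn to the upper bound. Call a law on traces *admissible* if its marginal on $S$ is $q$. For an admissible $\mu$, let $\mathcal I[\mu]$ be the leakage when user 1's trace has law $\mu$ and the other users are unchanged. Mutual information is convex in the channel for a fixed input law, so $\mathcal I[\mu]$ is convex in $\mu$.

For a probability vector $w$ and i.i.d. variables $V_j$ with law $q$, define
$$\Psi(w)=\mathbb E\,D\Big(\sum_jw_j\delta_{V_j}\,\Big\|\,q\Big)=\sum_xq(x)\,\mathbb E\,\psi\Big(\sum_j\frac{w_j\mathbf 1\{V_j=x\}}{q(x)}\Big).$$
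By convexity of relative entropy, $\Psi(w)\le H(V)$.

**Lemma 6 (twins and decoys).** Let $\mu=\sum_z\beta_z\mu_z$ be a finite mixture of admissible laws. Suppose that nonnegative measurable functions $a$ and $b_z$ satisfy
$$P_p\ge a(p)\,\mu+\sum_zb_z(p)\,\mu_z\qquad(p\in\Theta).$$
Independently for each $u\ge2$, make user $u$ a *twin* with probability $a(p_u)$, a *decoy of type $z$* with probability $b_z(p_u)$, and *exposed* otherwise. User 1 is a twin. Each twin independently chooses type $z$ with probability $\beta_z$.

Let $\tau_z$ be the number of twins of type $z$, let $\tau=\sum_z\tau_z$, and let $n_z$ be the total number of twins and decoys of type $z$. Let $w$ have $n_z$ entries equal to $\tau_z/(\tau n_z)$ for each $z$ with $n_z>0$. Then
$$\mathcal I[\mu]\le\mathbb E\Psi(w).$$

*Proof.* Draw the trace of each twin or decoy of type $z$ from $\mu_z$. Draw the trace of each exposed user from the normalized remainder of $P_{p_u}$. This gives the correct joint law of profiles and traces.

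Give the adversary the following data $\mathcal D$:

- the profiles, the role of every user, and the types of the decoys;
- the traces of the exposed users;
- the counts $\tau_z$, but not the types of individual twins;
- for each $z$, the list of the $n_z$ traces of type $z$, in uniformly random order.

Merging and shuffling these traces produces $\mathbf Y$, so $\mathcal I[\mu]\le I(V;\mathcal D)$.

Given the first three items, the twins are exchangeable, so user 1 has type $z$ with probability $\tau_z/\tau$. Given also the types of all twins, the lists are independent, list $z$ consists of $n_z$ i.i.d. samples from $\mu_z$, and user 1's position in her list is uniform and independent of the lists. The law of the lists depends on the twins' types only through the counts.

Given $\mathcal D$, user 1 therefore owns each entry of list $z$ with probability $\tau_z/(\tau n_z)$. Since every $\mu_z$ is admissible, the restrictions $V_j$ of the listed traces to $S$ are, given $w$, i.i.d. with law $q$. The posterior law of $V$ is $\sum_jw_j\delta_{V_j}$, so $I(V;\mathcal D)=\mathbb E\Psi(w)$. ∎

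**Lemma 7.** If $N\to\infty$, then $\mathcal I\le(1+o(1))\mathcal L$.

*Proof.* Fix a large integer $K$. The estimates below hold once $n$ is large in terms of $K$, and the constants in $O(1/K)$ do not depend on $K$.

*Step 1: splitting the target's law.* Partition $[-K,K)^d$ into half-open cubes of side $K^{-2}$, called *inner cells*. Partition its complement into half-open unit cubes, called *outer cells*. Name each cell by its center $z$.

Let $\mathcal C_z$ be the set of typical traces for which $Z$ lies in cell $z$, and discard the cells for which $\mathcal C_z$ is empty. Define
$$\lambda_z=(1-n^{-3})P_\theta(\mathcal C_z),\qquad\mu_z=\sum_xq(x)\,P_\theta\big(\,\cdot\mid\mathcal C_z,\ y(S)=x\big).$$
The event $\mathcal C_z$ depends only on $y(T)$. By Lemma 4(b), $\mu_z$ is well defined and admissible, and
$$\lambda_z\mu_z\le P_\theta\mathbf 1_{\mathcal C_z}.\tag{7}$$
Thus $P_\theta=\sum_z\lambda_z\mu_z+\lambda_*\mu_*$, where $\mu_*$ is also admissible and $\lambda_*\le2n^{-3}$.

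By Lemma 4(a), $\lambda_z\to\int_{\text{cell }z}g$ for each inner cell. The total inner mass $\lambda=\sum_{\text{inner}}\lambda_z$ is therefore $1-O(1/K)$. Put $\mu=\sum_{\text{inner}}(\lambda_z/\lambda)\mu_z$. Convexity gives
$$\mathcal I\le\mathcal I[\mu]+\sum_{\text{outer}}\lambda_z\,\mathcal I[\mu_z]+2n^{-3}H(V).\tag{8}$$

*Step 2: outer cells.* Let $\bar g_z$ be the supremum of $g$ on an outer cell $z$. If $h$ lies in this cell and $y\in\mathcal C_z$, then $|h-Z(y)|\le\sqrt d$ and $|h|\le\rho$. Lemma 4(c) and (7) give
$$P_{p(h)}\ge c\,(\lambda_z/\bar g_z)\,\mu_z.$$

Apply Lemma 6 with the single component $\mu_z$ and with $a=0$. The vector $w$ is uniform on $1+B$ entries, where $B$ is binomial with parameters $n-1$ and $\bar b$. By (6), $n\bar b\ge cN\lambda_z/\bar g_z$. Lemma 2(a), Jensen's inequality and $\mathbb E(1+B)^{-1}\le1/(n\bar b)$ give
$$\lambda_z\,\mathcal I[\mu_z]\le\lambda_z\sum_xq(x)\log\Big(1+\frac{C\bar g_z}{\lambda_zNq(x)}\Big)\le C(\lambda_z+\bar g_z)\,\Phi.$$
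The last step uses $\log(1+uu')\le(1+u)\log(1+u')$ for $u,u'\ge0$, and Lemma 1. Both $\sum_{\text{outer}}\lambda_z$ and $\sum_{\text{outer}}\bar g_z$ are $O(1/K)$. Hence
$$\sum_{\text{outer}}\lambda_z\,\mathcal I[\mu_z]=O(1/K)\,\Phi.\tag{9}$$

*Step 3: inner cells.* Let $|h|\le2\sqrt d\,K$. If $z$ is inner and $y\in\mathcal C_z$, then $|h\cdot(Z(y)-z)|\le d/K$. The sets $\mathcal C_z$ are disjoint, so Lemma 4(c) and (7) give
$$P_{p(h)}\ge e^{-2d/K}\sum_{\text{inner}}\lambda_z\frac{g(z-h)}{g(z)}\,\mu_z.$$
For these $h$, set
$$b_z(p(h))=e^{-3d/K}\lambda_z\frac{g(z-h)}{g(z)},\qquad a(p(h))=a_K,$$
where
$$a_K=\tfrac12\big(e^{-2d/K}-e^{-3d/K}\big)\min\frac{g(z-h)}{g(z)}>0$$
and the minimum is over inner $z$ and $|h|\le2\sqrt d\,K$. For all other profiles, set $a=b_z=0$. Since $\lambda\ge1/2$, the hypothesis of Lemma 6 holds for $\mu$. Moreover, $a\lambda_z/\lambda\le(e^{d/K}-1)\,b_z$.

Inner centers satisfy $|z|\le\sqrt d\,K$, so
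$$\int_{|h|\le2\sqrt dK}g(z-h)\,dh=1-O(1/K).$$
Together with (6), these facts give
$$\mathbb En_z=(1+O(1/K))\frac{N\lambda_z}{g(z)},\qquad\frac{\mathbb E\tau_z}{\mathbb E\tau}=\frac{\lambda_z}\lambda.$$

Each $n_z$ and each $\tau_z$ is a sum of independent Bernoulli variables, with mean at least $c_KN$ for some $c_K>0$. The number of inner cells is fixed and $N\to\infty$. By Chernoff's bound, there is an event $\mathcal G$ of probability at least $1-N^{-2}$ on which all these counts are within a factor $1\pm1/K$ of their means.

On $\mathcal G$, every entry $w_j$ of type $z$ satisfies
$$Nw_j=(1+O(1/K))\,g(z),$$
and the entries of type $z$ have total weight $(1+O(1/K))\int_{\text{cell }z}g$. On each inner cell, $g$ varies by a factor $1+O(1/K)$. So on $\mathcal G$, for every bounded Lipschitz $F$,
$$\max_jNw_j\le C,\qquad\sum_jw_jF(Nw_j)=\mathbb EF(g(G))+O_F(1/K).\tag{10}$$

*Step 4: combining the bounds.* Let $K=K(n)\to\infty$ slowly enough that Steps 1–3 remain valid. Fix a vector $w$ arising on $\mathcal G$. By (10), Lemma 2(b) applies to
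$$\xi_j=\frac{w_j\mathbf 1\{V_j=x\}}{q(x)},\qquad t=Nq(x),$$
uniformly in $w$ and $x$. Also by (10), $\frac12\sum_jw_j^2\sim\kappa/N\sim\phi(N)$. Therefore
$$\Psi(w)=(1+o(1))\Phi-(1+o(1))\phi(N)=\mathcal L+o(\Phi)\qquad\text{on }\mathcal G.$$
Off $\mathcal G$ we use $\Psi(w)\le H(V)$. Lemma 6, (8) and (9) now give
$$\mathcal I\le\mathcal L+o(\Phi)+3N^{-2}H(V).$$
By (4), $H(V)\le\Phi+\log(1+N)+C$. Since $\Phi\ge\phi(N)\ge c/N$, the term $3N^{-2}H(V)$ is $o(\Phi)$. Lemma 3(c) completes the proof. ∎

**Completion of the proof.** We always have $I(V;\mathbf Y)\le\mathcal I\le H(V)$. By passing to subsequences, it suffices to consider four cases.

*Case 1: $\ell>R^2$.* The variable $V$ is determined by $\mathbf Y$ and $\Pi(1)$, so $I(V;\mathbf Y)\ge H(V)-\log n$. By (4), $\mathcal L=H(V)-O(\log n)$. Since $H(V)\ge cR^2$, the quantities $I(V;\mathbf Y)$, $\mathcal I$ and $\mathcal L$ are all asymptotic to $H(V)$.

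*Case 2: $\ell\le R^2$ and $N\to\infty$.* Lemmas 5 and 7 give all three conclusions.

*Case 3: $\ell\le R^2$ and $N\to N_0\in(0,\infty)$.* Lemma 5 gives conclusion 1. By (4), $\mathcal I\le H(V)\le\mathcal L+O(1)$. By Lemma 3(c), $\mathcal L$ is bounded away from zero, which gives conclusion 3. If $\ell\to\infty$, then $H(V)\to\infty$, and conclusion 2 follows as well.

*Case 4: $\ell\le R^2$ and $N\to0$.* By (4), $\mathcal L=H(V)-o(1)$. Fix $\epsilon>0$ and enlarge the population to $n'=\lceil\epsilon n/N\rceil$, so that the new crowd size tends to $\epsilon$. Since $n'=O(m^{d/2})$, the hypothesis $m\ge(\log n')^{11}$ holds for large $n$.

Adding users cannot increase $I(V;\mathbf Y)$, because the adversary could simulate their traces. Lemma 5 and (4), applied to the larger population, give
$$I(V;\mathbf Y)\ge(1-o(1))\big(H(V)-\chi(\epsilon)+\chi(0)-o(1)\big).$$
Since $H(V)\ge c$ and $\epsilon$ is arbitrary, all three quantities are again asymptotic to $H(V)$.

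Finally, let $S=\{k\}$ and $N\to\infty$. Each of the $s$ values $q(x)$ is at least $c$, so Lemma 1 gives $\mathcal L\sim(s-1)\kappa/N$. This is (2). ∎

## Appendix B. Proofs of the Corollaries

Write $\imath=-\log q(V)$, so that $\mathbb E\imath=H(V)$. By Lemma 1,
$$\Phi\asymp\mathbb E\log(1+e^{\imath}/N).\tag{11}$$

**Proof of Corollary 1.** The derivation of (2) applies to both models. Take $s=r$ and $\det J(\theta)=1/\prod_j\theta(j)$. ∎

**Proof of Corollary 2.** By Theorem 1 and Lemma 3(c), $\mathcal I\asymp\Phi$. Put $\Delta=\sigma\sqrt{\ell\log\ell}$. The hypothesis says that $\log N=\ell\eta+(\beta+o(1))\Delta$.

The variable $\imath$ is a sum of $\ell$ bounded i.i.d. variables with variance $\sigma^2>0$. Cramér's moderate deviation theorem [14, Ch. VIII] gives, for each fixed $b>0$,
$$\Pr(\imath>\ell\eta+b\Delta)=\ell^{-b^2/2+o(1)}.$$

If $\beta<1$, choose $\max(\beta,0)<b<1$. The right side of (11) is at least $(b-\beta-o(1))\,\Delta\,\ell^{-b^2/2+o(1)}$, which tends to infinity.

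If $\beta>1$, choose $1<b<\beta$. On the event $\imath\le\ell\eta+b\Delta$, the integrand in (11) tends to zero uniformly. On the complement it is at most $1+|\imath-\ell\eta|$, whose $L^a$ norm is $O(\sqrt\ell)$ for each fixed $a$. By Hölder's inequality, the complement contributes at most
$$\ell^{1/2-(1-1/a)b^2/2+o(1)},$$
which tends to zero for large $a$. ∎

**Proof of Corollary 3.** (a) By (11), the stated condition is equivalent to $\Phi\to0$. If it holds, then $\mathcal I=O(\mathcal L)=O(\Phi)\to0$. Conversely, suppose that $\mathcal I\to0$. Then $\mathcal L\to0$. By (4) and $H(V)\ge c$, the crowd size $N$ is bounded away from zero. Lemma 3(c) then gives $\Phi\to0$.

(b) First let $m\ge(\log n)^{11}$, and suppose that $H(V)\le(1-\epsilon)\log N$. By Lemma 3(c), $\ell=O(\log N)$ and $\imath\le C\ell$. The variable $\imath$ has the form required in Lemma 3(b), so
$$\Pr\big(\imath>(1-\epsilon/2)\log N\big)\le2N^{-c\epsilon^2}.$$
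By (11), $\Phi=O(N^{-\epsilon/2}+N^{-c\epsilon^2}\log N)\to0$, and part (a) applies. If instead $H(V)\ge(1+\epsilon)\log N$, then (4) gives $\mathcal L\ge\epsilon\log N-C$. Hence $\mathcal I\to\infty$.

Now let $m<(\log n)^{11}$, so that $\log N\sim\log n$. Extending all traces to length $\lceil(\log n)^{11}\rceil$ cannot decrease $\mathcal I$, and it changes $\log N$ by only $O(\log\log n)$. The first assertion therefore follows from the case above. The second follows from $\mathcal I\ge H(V)-\log n$. ∎

**Proof of Corollary 4.** Let $i_n$ denote $I(U_1;\mathbf Y\mid\mathbf P)$ in a population of $n$ users. Given $\mathbf P$, the variables $U_u$ are independent, so their joint leakage is at least $n_0i_n$.

For an upper bound, note that $U_u$ is independent of the earlier users' traces given $\mathbf P$. Hence
$$I(U_u;\mathbf Y\mid\mathbf P,U_1,\dots,U_{u-1})\le I(U_u;\mathbf Y\mid\mathbf P,\mathbf X_1,\dots,\mathbf X_{u-1})=i_{n-u+1}.$$
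By the chain rule, the joint leakage is at most $\sum_{u\le n_0}i_{n-u+1}$.

Formula (2) is uniform on $\Theta_0$. Integrating it against $f$ gives
$$i_{n'}\sim\frac{s-1}{2n'}\left(\frac m{4\pi}\right)^{d/2}\int_{\Theta_0}\sqrt{\det J(p)}\,dp,$$
uniformly for $n-n_0<n'\le n$. Since $n_0=o(n)$, the two bounds agree asymptotically. ∎
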